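# Repeated Contextual Auctions with Few Price Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to one buyer for $T$ rounds. Contexts are i.i.d. in the unit ball of a Hilbert space, and the buyer's value is a noiseless linear function of the context, with norm at most one. The LEAP algorithm of Amin, Rostamizadeh and Syed updates its pricing rule once and has regret $\tilde O(T^{2/3})$, with a constant that depends on a strong convexity parameter. We determine what is possible without that parameter. Against a truthful buyer, the minimax regret with any fixed number $n$ of updates is $\Theta(T^{\rho_n})$, for an explicit sequence $\rho_n=\frac45,\frac34,\frac{18}{25},\frac{12}{17},\dots$ that tends to $\frac23$. For this buyer, regret $\tilde O(T^{2/3})$ takes $\Theta(\log T/\log\log T)$ updates. The exponents $\rho_n$ are also optimal against a surplus-maximizing buyer with a fixed, known discount factor below one, if update times are fixed in advance. For one update and a truthful buyer, we find the optimal dependence on strong convexity up to a logarithmic factor.

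## 1 Introduction

An advertising exchange may sell to the same advertiser many times, pricing each impression from its features. If prices react quickly to purchases, the advertiser can profit by refusing good offers. One defense is to retrain the pricing model rarely.

Amin, Rostamizadeh and Syed [3] retrain only once. Their LEAP algorithm posts random prices, fits a linear model by stochastic gradient descent, and then charges the fitted value minus a markdown. Its regret is $O(T^{2/3}\sqrt{\log T/\log(1/\gamma)})$ against a buyer with discount factor $\gamma$. They also give a kernelized version.

The hidden constant depends on the strong convexity of the squared loss, that is, on the smallest eigenvalue $\lambda$ of $E[\mathbf x\mathbf x^\top]$. In dimension $d$ we have $\lambda\le1/d$, so the guarantee degrades in the rich feature spaces for which kernels are used. We ask how far it can be improved, with one update or with several.

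Without an eigenvalue assumption, the optimal regret exponent for $n$ updates and a truthful buyer is

$$\rho_n=\min_{1\le j\le n}\ \frac{4(n-j)+8}{6(n-j)+11-3^{1-j}}.\tag{1}$$

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\rho_n$ | 4/5 | 3/4 | 18/25 | 12/17 | 30/43 | 9/13 | 108/157 |

All our results assume i.i.d. contexts and noiseless linear values.

- Every $n$-update algorithm has worst-case regret $\Omega(T^{\rho_n}/n^2)$ against a truthful buyer, even if it chooses its update times adaptively (Theorem 1). The dimension of the hard instance grows with $T$.
- For fixed $n$ and $\gamma$, and update times set in advance, the same bound holds against a surplus-maximizing buyer up to a factor $(\log T)^{3/10}$ (Theorem 2).
- A kernelizable algorithm that knows $\gamma$ has regret $O(n^5T^{\rho_n})$, plus an additive term for the buyer's patience (Theorem 3).
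- With one update, a truthful buyer and a known small $\lambda$, the minimax regret is $\tilde\Theta(\min\{\sqrt{T/\lambda},T^{4/5}\})$ (Theorem 4).

So with LEAP's single update, $T^{2/3}$ improves to $\tilde O(\sqrt T)$ for constant $\lambda$, but it cannot be attained when $\lambda\ll T^{-1/3}$.

The minimum in (1) comes from dividing the updates between two tasks. The seller must first *locate* typical values, which requires prices that are often rejected. She must then *certify* her prices by finding the rare contexts on which they are too high. Certification uses prices that are usually accepted, so it becomes cheaper per round as it proceeds. The optimal seller spends $j$ updates on the first task and $n-j$ on the second.

## 2 Related Work

Kleinberg and Leighton [13] studied regret in posted-price auctions, and Amin et al. [2] introduced the discounting buyer considered here. The closest work is [3], whose model we use.

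For noiseless linear values in dimension $d$, Liu, Paes Leme and Schneider [15] obtain regret $O(d\log\log T+d\log d)$ against a truthful buyer. Zhiyanov and Drutsa [19] obtain $O(\log^2T)$ in fixed dimension against a strategic buyer. Recent work treats corrupted responses [5] and settles the dependence on $d$ for the symmetric loss [8]. These algorithms may update in every round, and their bounds grow with $d$. Gradient descent gives dimension-free bounds for symmetric losses [14], again with an update in every round. We know of no earlier determination of dimension-free pricing regret under a limit on updates, even for one update.

Rare updates are used to control incentives in [10, 11], and our Lemma 2 is a form of Proposition 2.1 of Haghtalab et al. [11]. Cheung, Simchi-Levi and Wang [7] limit price changes in a non-contextual model. In bandit problems, $O(\log\log T)$ batches suffice for near-optimal regret with two arms [16], and with i.i.d. contexts in linear [17] and nonparametric [12] models. Ruan, Yang and Zhou [17] need adversarial contexts for their nearly logarithmic lower bound on switches. In our problem, nearly logarithmically many updates are necessary with i.i.d. contexts and no noise.

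Our lower bound follows the general plan of round elimination (see, e.g., [1]). Our regression step is a passive-aggressive update [9] with online-to-batch averaging [6]. The shrinking windows in Theorem 4 adapt an idea from one-bit compressed sensing [4].

## 3 Preliminaries

Contexts $\mathbf x_1,\dots,\mathbf x_T$ are i.i.d. from a distribution $\mathcal D$ on the unit ball of $\ell_2$, which may be viewed as the feature space of a kernel. The buyer's value is $v(\mathbf x)=\mathbf w^*\cdot\mathbf x\in[0,1]$, where $\|\mathbf w^*\|\le1$. We call $(\mathcal D,\mathbf w^*)$ an *instance* and write $v_t=v(\mathbf x_t)$.

In round $t$ the seller sees $\mathbf x_t$, posts $p_t\in[0,1]$, and observes the purchase decision $a_t\in\{0,1\}$. The *realized regret* is $\sum_t(v_t-a_tp_t)$, and $R(T)$ is its expectation.

A *truthful* buyer plays $a_t=\mathbf 1\{p_t\le v_t\}$. Any other response is a *lie*. A *surplus-maximizing* buyer knows the instance and the seller's algorithm, observes contexts and prices as they arrive, and maximizes $E\sum_t\gamma^{t-1}a_t(v_t-p_t)$. Here $0<\gamma<1$, and we put $T_\gamma=1/(1-\gamma)$. Our results hold for every choice among optimal strategies.

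An *$n$-update algorithm* divides the rounds into $n+1$ phases with endpoints $0=\tau_0\le\tau_1\le\dots\le\tau_{n+1}=T$. A price in phase $l$ may depend on the seller's coins, all contexts seen so far, and the responses $a_1,\dots,a_{\tau_{l-1}}$. The decision to end a phase may depend on everything observed, including responses in that phase. The algorithm is *scheduled* if the $\tau_l$ are deterministic. LEAP is a scheduled one-update algorithm.

Logarithms are natural unless a base is shown. Both our upper and lower bounds use the following sequences. Think of $U$ as a regret budget, $\Delta_l$ as the typical pricing error after $l$ updates, and $q_l$ as the probability of overpricing.

**Lemma 1.** *Let $S>1$, $U=S^{\rho_n}$, $\epsilon=U/S$ and $\kappa=U\epsilon^2$, and let $j$ attain the minimum in (1). There are sequences $1=\Delta_0\ge\dots\ge\Delta_n=\epsilon$ and $1=q_0\ge\dots\ge q_n=\epsilon$ with*

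$$q_l\Delta_l^3=\frac{q_{l-1}\Delta_{l-1}}{U}\qquad(1\le l\le n),\tag{2}$$

*such that $q_l=1$ for $l<j$ and $\Delta_l=\epsilon$ for $l\ge j$. Moreover $\kappa>1$, $\kappa^n\ge1/\epsilon$, and*

$$\frac1{9n+8}\le\rho_n-\frac23\le\frac2{9n+6}.\tag{3}$$

The next lemma limits where lies can occur.

**Lemma 2.** *Let $0<\eta<1$ and let $D\ge T_\gamma\log(T_\gamma/\eta)$ be an integer. For a scheduled algorithm, call a round* late *if it is among the last $D$ rounds of one of the phases $1,\dots,n$. Almost surely, every lie of a surplus-maximizing buyer in a round that is not late has $|v_t-p_t|\le\eta$. Every lie in phase $n+1$ has $v_t=p_t$.*

Proofs omitted from the main text are in the appendix.

## 4 Lower Bound

The hard instance is a forest with levels $0,\dots,n$. It is designed so that, in phase $l+1$, learning about level $l+1$ requires many rejections caused by level $l$.

Let $\alpha=1/(32n)$. The parameters are:

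- level sizes $d_0,\dots,d_n$, with $4\mid d_0$ and $d_l\mid d_{l+1}$;
- widths $1/4\ge s_0\ge\dots\ge s_n>0$, with each $K_l=s_l/s_{l+1}$ an integer;
- probabilities $\pi_0,\dots,\pi_n\in(0,\alpha]$.

Each node on level $l<n$ has $d_{l+1}/d_l$ children. A context is a uniformly random leaf.

Each node $u$ on level $l$ receives a *label* consisting of a mark and a shift. It is *marked* with probability $\pi_l$. Its *shift* $\theta_u$ is uniform on $\{0,s_{l+1},\dots,(K_l-1)s_{l+1}\}$, or is zero if $u$ is a leaf. All marks and shifts are independent.

Set $c_u=1/2$ for roots, and $c_{u'}=c_u-\theta_u$ for every child $u'$ of $u$. The *window* of $u$ is $I_u=(c_u-s_l,c_u]$. Thus the children of $u$ share one window, chosen uniformly from $K_l$ equal parts of $I_u$.

To find the value of a leaf, follow the path to it from its root. If the first marked node on the path is $u$, on level $l$, the value is $c_u-s_l$. If no node is marked, the value is the top of the leaf's window. All values lie in $[1/4,1/2]$.

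These values are linear. Put $b_u=0$ if a strict ancestor of $u$ is marked. Otherwise put $b_u=s_l$ if $u$ is marked and $b_u=\theta_u$ if it is not. With orthonormal vectors $\mathbf e_0$ and $\mathbf e_u$, represent a leaf and the buyer by

$$\mathbf x=\frac{\mathbf e_0}{\sqrt2}+\frac1{2\sqrt{n+1}}\sum_{u\text{ on the path}}\mathbf e_u,\qquad \mathbf w^*=\frac{\mathbf e_0}{\sqrt2}-2\sqrt{n+1}\sum_ub_u\mathbf e_u.\tag{4}$$

Then $\mathbf w^*\cdot\mathbf x$ is the value, $\|\mathbf x\|^2=3/4$, and $\|\mathbf w^*\|^2=\frac12+4(n+1)\sum_ub_u^2$.

### 4.1 Lower bound against a truthful buyer

**Lemma 3.** *Let $k\ge1$. Suppose $T\ge64d_n$ and $\alpha\pi_ld_l\ge8k$ for all $l$. Let an $n$-update algorithm, allowed to post any real prices, face a truthful buyer. With probability at least $1-(3n+3)e^{-k}$, each level $l$ has at most $2\pi_ld_l$ marked nodes and the realized regret is at least*

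$$\Gamma=\min\Big\{\min_{0\le l<n}\frac{\alpha\pi_lK_ld_{l+1}}8,\ \frac{\pi_nT}{256},\ \frac{s_nT}{64}\Big\}.$$

The recursion (2) balances these terms while keeping $\mathbf w^*$ in the unit ball.

**Lemma 4.** *Let $k\ge1$ be an integer and $T>2^{20}n^2k$. The parameters can be chosen so that, for every algorithm as in Lemma 3, with probability at least $1-(3n+3)e^{-k}$ we have $\|\mathbf w^*\|^2\le3/4$ and realized regret at least*

$$\Gamma_k=\frac{T^{\rho_n}}{2^{17}\,n^{8/5}k^{3/10}}.$$

*Proof.* Let $B=2^{13}n^2k$, so that $\alpha^2B=8k$, and let $\sigma=1/(12n\sqrt B)$. Apply Lemma 1 with $S=T/(128B)>1$. Write $\langle y\rangle$ for the power of two in $[y,2y)$, and set

$$d_l=B\Big\langle\frac1{q_l\Delta_l^2}\Big\rangle,\qquad s_l=\frac{\sigma}{\langle1/\Delta_l\rangle},\qquad\pi_l=\alpha q_l.$$

The divisibility conditions hold because $q_l$ and $\Delta_l$ are nonincreasing. We have $\alpha\pi_ld_l\ge\alpha^2B=8k$. Since $\rho_n>2/3$, we also have $d_n\le2B\epsilon^{-3}\le2BS=T/64$. So Lemma 3 applies, and we work on its event.

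A level $l<j$ contributes at most $d_ls_l^2\le2B\sigma^2$ to $\sum_ub_u^2$. On a level $l\ge j$ all shifts vanish, so it contributes at most $2\pi_ld_ls_l^2\le2B\sigma^2$. Hence $\|\mathbf w^*\|^2\le\frac12+8(n+1)^2B\sigma^2\le\frac34$.

By (2),

$$\frac{\alpha\pi_lK_ld_{l+1}}8\ge\frac{\alpha^2B}{16}\cdot\frac{q_l\Delta_l}{q_{l+1}\Delta_{l+1}^3}=\frac{kU}2.$$

Since $\epsilon T=128BU$, the other two terms of $\Gamma$ are at least $\alpha BU/2\ge kU$ and $\sigma BU\ge\sqrt k\,U$. Thus $\Gamma\ge\sqrt k\,U/2$. Finally, $\rho_n\le4/5$ gives $U\ge T^{\rho_n}(2^{20}n^2k)^{-4/5}$. $\square$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n,T\ge1$, every $n$-update algorithm has $R(T)\ge cT^{\rho_n}/n^2$ against a truthful buyer on some instance.*

*Proof.* Take $k=\lceil\log(6n+6)\rceil$. If $T>2^{20}n^2k$, the event of Lemma 4 has probability at least $1/2$. Regret against a truthful buyer is nonnegative. So some labeling with $\|\mathbf w^*\|\le1$ has $R(T)\ge\Gamma_k/2=\Omega(T^{\rho_n}/n^2)$.

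If $T\le2^{20}n^2k$, then $T^{\rho_n}=O(n^2)$, and a constant lower bound suffices. A single context whose value is equally likely to be $1/2$ or $1$ forces expected regret at least $1/4$ in the first round. $\square$

### 4.2 Lower bound against a surplus-maximizing buyer

Theorem 1 does not transfer automatically to a strategic buyer, because the seller might reward lies that encode information about $\mathbf w^*$. For scheduled algorithms, we show that this channel carries few bits.

**Theorem 2.** *Fix $n\ge1$ and $\gamma\in(0,1)$. There is $c_{n,\gamma}>0$ such that, for all sufficiently large $T$, every scheduled $n$-update algorithm has*

$$R(T)\ge c_{n,\gamma}\,T^{\rho_n}/(\log T)^{3/10}$$

*against a surplus-maximizing buyer on some instance. The algorithm may know $\gamma$.*

*Proof.* Let $\eta=T^{-5}/12$, $D=\lceil T_\gamma\log(T_\gamma/\eta)\rceil$ and $k=nD+\lceil\log((3n+3)T)\rceil$. Then $k=O_{n,\gamma}(\log T)$. Take the forest of Lemma 4.

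*Perturbing the values.* Give each context an independent uniform tag $z\in\{1,\dots,T^5\}$, and add $\xi_z$ to its value. The $\xi_z$ are drawn once, independently and uniformly from $\{3\eta i:1\le i\le T^2\}$. In (4), add $\mathbf e'_z/2$ to $\mathbf x$ and $2\sum_z\xi_z\mathbf e'_z$ to $\mathbf w^*$, using new orthonormal vectors. Each squared norm grows by at most $1/4$.

*Near ties are unlikely.* Call round $t$ a near tie if $|v_t-p_t|\le\eta$. Condition on the labels, the seller's coins, the earlier contexts and the leaf of round $t$. These are independent of $\xi$.

For each possible string of earlier responses, the price is now a fixed function of the tag. Over the draw of $\xi$, different tags give near ties independently, each with probability at most $T^{-2}$. By (6) in Appendix A.2 and a union bound, except with probability $2^Te^{-T^3/3}$, every response string gives near ties on at most a fraction $2T^{-2}$ of the tags.

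The actual tag is independent of $\xi$ and of the earlier responses. So round $t$ is a near tie with probability at most $3T^{-2}$. By Lemma 2, with probability at least $1-3/T$ the set $\mathcal L$ of lie rounds contains only late rounds.

*Guessing the lies.* For a set $F$ of late rounds, define an algorithm $\mathcal A_F$ for the unperturbed forest. It draws $\xi$ and the tags itself, simulates the given algorithm, and posts $p_t-\xi_{z_t}$. It passes each response to the simulation, reversing it if $t\in F$. This is an $n$-update algorithm.

Run all the $\mathcal A_F$ against a truthful buyer, with the same randomness as the real game. There are at most $2^{nD}$ sets $F$. So with probability at least $1-1/T$, the conclusion of Lemma 4 holds for all of them.

When $\mathcal L$ contains only late rounds, the simulation inside $\mathcal A_{\mathcal L}$ reproduces the real game. Outside $\mathcal L$, the real regret in a round is at least that of $\mathcal A_{\mathcal L}$. Inside $\mathcal L$, it is smaller by at most $2$. Thus with probability at least $1-4/T$, we have $\|\mathbf w^*\|\le1$ and realized regret at least $\Gamma_k-2nD$.

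Realized regret is always at least $-T$. Therefore, for large $T$, some draw with $\|\mathbf w^*\|\le1$ has $R(T)\ge(1-4/T)(\Gamma_k-2nD)-4\ge\Gamma_k/2$. $\square$

## 5 Locate-then-Certify Algorithm

Our algorithm generates a *nominal price* $p\in\mathbb R$ and posts the nearest point of $[0,1]$. It records the response as $1$ if $p<0$, as $0$ if $p>1$, and as the buyer's decision otherwise. Against a truthful buyer the recorded response is always $\mathbf 1\{p\le v\}$.

Given records $(\mathbf x_i,p_i,a_i)_{i\le N}$, the subroutine FIT starts at $\mathbf w_1=\mathbf 0$ and sets $\mathbf w_{i+1}=\mathbf w_i+r_i\mathbf x_i$, where

$$r_i=\begin{cases}(p_i-\mathbf w_i\cdot\mathbf x_i)_+&\text{if }a_i=1,\\-(\mathbf w_i\cdot\mathbf x_i-p_i)_+&\text{if }a_i=0.\end{cases}$$

It returns $f(\mathbf x)=\frac1N\sum_{i=1}^N\mathbf w_i\cdot\mathbf x$. Only inner products of contexts are needed, so FIT can be run with a kernel.

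> **Algorithm 1 (Locate-then-Certify).** Take the parameters of Lemma 1 with $S=T$. Let $D=\lceil T_\gamma\log(T_\gamma T^3)\rceil$, or $D=0$ for a truthful buyer. Set $g_0=0$.
>
> For $l=1,\dots,n$:
> 1. Play $N_l=\lceil600n^3U/q_{l-1}\rceil$ sampling rounds. In each, draw $Z\ge0$ with density $\Delta_{l-1}/(\Delta_{l-1}+z)^2$. If $l\le j$, use the nominal price $g_{l-1}(\mathbf x_t)\pm Z$ with a uniform sign. If $l>j$, use $g_{l-1}(\mathbf x_t)-Z$.
> 2. Post price $1$ for $D$ rounds and ignore the responses.
> 3. Let $f$ be the output of FIT on the records from step 1. Put $\hat f=f$ if $l\le j$, and $\hat f=\min\{f,g_{l-1}\}$ if $l>j$. Set
> $$g_l=\hat f-\frac{\Delta_l}{n\Delta_{l-1}}\big(\Delta_{l-1}+|\hat f-g_{l-1}|\big).$$
>
> In the remaining rounds, use the nominal price $g_n(\mathbf x_t)$. Stop whenever the horizon is reached.

The markdown in step 3 depends on the context. If the estimate at a context moved far, sampled prices rarely fell near the new estimate, so the algorithm marks it down more.

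### 5.1 Upper bound against a truthful buyer

**Lemma 5.** *Suppose the records are i.i.d., $p_i$ has conditional density $\mu(\cdot\mid\mathbf x_i)$, and $a_i=\mathbf 1\{p_i\le v(\mathbf x_i)\}$. Define*

$$\Phi(y,\mathbf x)=\int_{p\text{ between }y\text{ and }v(\mathbf x)}(y-p)^2\,\mu(p\mid\mathbf x)\,dp.$$

*Then $E\,\Phi(f(\mathbf x),\mathbf x)\le1/N$, where the expectation is over the records and a fresh context.*

**Lemma 6.** *Against a truthful buyer, for $0\le l\le n$,*

$$\Pr\big(g_l(\mathbf x)\ge v(\mathbf x)\big)\le q_l\qquad\text{and}\qquad E|g_l(\mathbf x)-v(\mathbf x)|\le8\Delta_l,$$

*where the randomness is that of the first $l$ phases and a fresh context.*

For a nominal price $p$, define

$$\ell(p,v)=\mathbf 1\{p\ge v\}+\min\{1,(v-p)_+\}\in[0,1].$$

This bounds the regret of the round, provided the buyer accepts whenever $0<p<v$.

**Proposition 1.** *Against a truthful buyer, the expected sum of $\ell$ over the sampling rounds and the last phase is $O(n^5T^{\rho_n})$.*

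*Proof.* Since $\ell\ge0$, we may suppose that all phases are completed and that the last has $T$ rounds. We claim that a sampling round of phase $l$ has $E\ell\le(n+9)q_{l-1}$. For $l\le j$ this holds because $q_{l-1}=1$.

For $l>j$ we have $\Delta_{l-1}=\epsilon$, and (2) gives $q_{l-1}=\kappa q_l\ge\kappa\epsilon$. Also

$$E\min\{1,Z\}=\epsilon\log(1+1/\epsilon)\le\epsilon\log(2\kappa^n)\le n\kappa\epsilon.$$

By Lemma 6, $E\ell\le q_{l-1}+8\epsilon+n\kappa\epsilon$, which proves the claim.

Each of the first $n$ phases therefore contributes at most $(n+9)(600n^3U+1)$. By Lemma 6, the last contributes at most $T(q_n+8\Delta_n)=9U$. $\square$

### 5.2 Upper bound against a surplus-maximizing buyer

**Theorem 3.** *For $n\ge1$ and $T\ge2$, Algorithm 1 is a scheduled $n$-update algorithm. On every instance, its regret is $O(n^5T^{\rho_n})$ against a truthful buyer and*

$$O\big(n^5T^{\rho_n}+nT_\gamma\log(TT_\gamma)\big)$$

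*against a surplus-maximizing buyer with known discount factor $\gamma$. The implied constants are absolute.*

*Proof.* Proposition 1 gives the first bound. For the second, run the truthful and strategic games with the same $D$, contexts and seller's coins.

Nominal sampling prices have conditional density at most $1/\epsilon\le T$. So with probability at least $1-2/T$, none in the truthful game is within $T^{-3}$ of the value. On this event, Lemma 2 with $\eta=T^{-3}$ and induction on the rounds show that both games have the same nominal prices and the same records.

On the same event, Lemma 2 shows that the strategic buyer accepts whenever $0<p<v$, both in sampling rounds and in the last phase. So $\ell$ bounds the regret in those rounds. Step 2 adds at most $nD$, and the exceptional event adds at most $2$. $\square$

## 6 Extensions

### 6.1 The number of updates needed for $T^{2/3}$

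**Corollary 1.** *Against a truthful buyer, $\Theta(\log T/\log\log T)$ updates are necessary and sufficient for regret $T^{2/3}(\log T)^{O(1)}$ on every instance. They also suffice against a surplus-maximizing buyer with fixed, known $\gamma$.*

*Proof.* For sufficiency, take $n=\lceil\log T/\log\log T\rceil$ in Theorem 3 and use (3). Conversely, suppose that $n\le\log T$ updates give regret at most $T^{2/3}(\log T)^a$. Theorem 1 and (3) imply $cT^{1/(9n+8)}\le(\log T)^{a+2}$. Hence $n=\Omega_a(\log T/\log\log T)$. $\square$

### 6.2 One update under strong convexity

Call an instance *$\lambda$-regular* if it lies in some $\mathbb R^d$ and $E[\mathbf x\mathbf x^\top]\succeq\lambda I$. Up to a factor of two, this is the strong convexity assumption of [3].

**Theorem 4.** *There are absolute constants $c,C,\lambda_0,T_0>0$ with the following property. For $T\ge T_0$ and known $\lambda\in(0,\lambda_0]$, the minimax regret of one-update algorithms on $\lambda$-regular instances, against a truthful buyer, lies between*

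$$c\min\{\sqrt{T/\lambda},\,T^{4/5}\}\qquad\text{and}\qquad C\min\{\sqrt{T/\lambda}\,\log T,\,T^{4/5}\}.$$

*Against a surplus-maximizing buyer with known $\gamma$, the upper bound holds with an additional $O(T_\gamma\log(TT_\gamma))$.*

## 7 Conclusion

For noiseless linear values and i.i.d. contexts, we have found the dimension-free minimax regret against a truthful buyer for every fixed number of updates, up to constant factors. In particular, no one-update algorithm attains LEAP's $T^{2/3}$ rate uniformly over context distributions.

Our strategic lower bound requires a fixed schedule and loses a factor $(\log T)^{3/10}$. A seller who chooses update times adaptively can use an update as a threat. We leave open whether this lets her beat $T^{\rho_n}$ against a surplus-maximizing buyer.

## A Appendix

### A.1 Proof of Lemma 1

The $i$th fraction in (1) exceeds $2/3$ by

$$\frac{2(1+3^{1-i})}{3\,(6(n-i)+11-3^{1-i})}.$$

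This is always at least $1/(9n+8)$, and it equals $2/(9n+6)$ at $i=1$. That proves (3) and shows $\kappa=S^{3\rho_n-2}>1$.

Let $\delta_i=U^{-(1-3^{-i})/2}$. This sequence decreases from $\delta_0=1$ and satisfies $\delta_i^3=\delta_{i-1}/U$. Put $Q_i=(\delta_i/\epsilon)^3\kappa^{i-n}$ for $1\le i\le n$. Direct substitution gives

$$2\log_S(Q_i/\epsilon)=4(n-i)+8-\rho_n\big(6(n-i)+11-3^{1-i}\big).$$

So $Q_i\ge\epsilon$ for all $i$, with equality at $i=j$. Also $Q_{i+1}/Q_i=(\epsilon/\delta_i)^2$.

Comparing $Q_j$ with its neighbors gives $\delta_j\le\epsilon\le\delta_{j-1}$. If $j=1$, the right inequality is just $\epsilon\le1$. If $j=n$, the left one follows from $Q_n=\epsilon$, which says $\delta_n=\epsilon^{4/3}$.

For $l<j$, set $\Delta_l=\delta_l$ and $q_l=1$. For $l\ge j$, set $\Delta_l=\epsilon$ and $q_l=(\delta_j/\epsilon)^3\kappa^{j-l}$. Both sequences are nonincreasing, they satisfy (2), and $q_n=Q_j=\epsilon$.

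For $l\ge j$, (2) gives $q_l/q_{l-1}\ge1/\kappa$. The same holds trivially for $l<j$. Multiplying over $l$ gives $\epsilon\ge\kappa^{-n}$. $\square$

### A.2 Concentration bounds

We use three standard results. Hoeffding's inequality states that if $X$ is a sum of independent variables with ranges of lengths $h_i$, then

$$\Pr(|X-EX|>y)\le2\exp\Big(-2y^2\Big/\sum_ih_i^2\Big).\tag{5}$$

The Chernoff bounds state that if $X$ is a sum of independent $[0,1]$-valued variables, then

$$EX\le m\ \Rightarrow\ \Pr(X\ge2m)\le e^{-m/3},\qquad EX\ge m\ \Rightarrow\ \Pr(X\le m/2)\le e^{-m/8}.\tag{6}$$

The matrix Chernoff bound [18] states that if $V$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, and $EV\succeq mI$, then

$$\Pr(\lambda_{\min}(V)\le m/2)\le de^{-m/8}.\tag{7}$$

### A.3 Proof of Lemma 2

Fix a round $t$ that is not late. Suppose that with positive probability the buyer lies there with $|v_t-p_t|>\eta$. Change her strategy so that, whenever she is about to do this, she plays truthfully from round $t$ onward.

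On that event she gains more than $\gamma^{t-1}\eta$ in round $t$. Prices in the rest of the phase are unchanged, so she loses nothing there. Any later phase starts after round $t+D$. In each of its rounds, her new surplus is nonnegative and her old surplus was at most one. Her total loss is therefore at most $\gamma^{t+D}T_\gamma\le\gamma^{t-1}\eta$. This contradicts optimality.

In phase $n+1$ there is no later phase, so the argument applies with $\eta=0$. $\square$

### A.4 Proof of Lemma 3

By (6), level $l$ has more than $2\pi_ld_l$ marked nodes with probability at most $e^{-k}$. We count these as $n+1$ failure events, but do not condition on their absence.

Call a leaf *frequent* if it occurs in at least $T/(2d_n)$ rounds. If $d_n/4$ leaves are not frequent, then some set of $d_n/4$ leaves occurs in fewer than $T/8$ rounds. By (6), this has probability at most $2^{d_n}e^{-T/32}\le e^{-d_n}\le e^{-k}$. We count it as another failure event.

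Now fix the contexts and the seller's coins, so that only the labels are random.

**Hidden nodes.** A round *probes* $u$ if its context is a leaf in the subtree of $u$ and its price lies in $I_u$. Every root is *hidden*. A node on level $l\ge1$ is hidden if its parent is hidden and unmarked, and no round of phases $1,\dots,l$ probes it. Let $A_l$ be the set of hidden nodes on level $l$.

Let $\mathcal F_l$ be generated by the labels on levels less than $l$ and the transcript through round $\tau_l$. It determines $A_l$ and the windows on level $l$. For every $t>\tau_l$, it also determines the *planned price*, which is posted in round $t$ if phase $l+1$ is still running.

We claim that, given $\mathcal F_l$, the labels of the nodes in $A_l$ are independent and have their original distribution. A labeling produces a given transcript exactly when every recorded response is truthful for it. The label of $u\in A_l$ affects only leaves in its subtree. No strict ancestor of $u$ is marked, so those leaves have values in $[c_u-s_l,c_u]$, whatever the labels in the subtree are. Every price posted to them so far is either at most $c_u-s_l$ or greater than $c_u$. Their responses are therefore the same for all labels in the subtree. So the conditioning places no constraint on the labels of $A_l$, which proves the claim.

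**One phase.** Fix $l<n$ and condition on $\mathcal F_l$. For $u\in A_l$, let $h_u(t)$ be the number of planned probes of $u$ in rounds $\tau_l+1,\dots,t$. Define

$$M=\frac{K_ld_{l+1}}{d_l},\qquad y_u(t)=\min\Big\{1,\frac{h_u(t)}M\Big\},\qquad Y(t)=\sum_{u\in A_l}y_u(t).$$

Let $t^*$ be the first round with $Y(t)\ge\alpha d_l$, or $T$ if there is none. It is determined by $\mathcal F_l$. Since $Y$ grows by at most one per round, $Y(t^*)\le\alpha d_l+1\le2\alpha d_l$.

Let $X_u$ be the fraction of children of $u$ that have a planned probe in rounds $\tau_l+1,\dots,t^*$. It depends only on $\theta_u$. A probe of $u$ falls in the children's window with probability $1/K_l$, and it then probes one child. So $EX_u\le y_u(t^*)$. By (6), except with probability $e^{-2\alpha d_l/3}\le e^{-k}$,

$$\sum_{u\in A_l}X_u\le4\alpha d_l.\tag{8}$$

If $Y(t^*)\ge\alpha d_l$, then (6) also shows that, except with probability $e^{-\alpha\pi_ld_l/8}\le e^{-k}$,

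$$\sum_{u\in A_l\text{ marked}}y_u(t^*)\ge\alpha\pi_ld_l/2.\tag{9}$$

Over all $l<n$, this adds $2n$ failure events. Outside the failure events there are two cases.

*Case 1: $Y(t^*)\ge\alpha d_l$ and $\tau_{l+1}\ge t^*$.* All planned prices through $t^*$ are posted. Every probe of a marked hidden node is rejected, at a cost of at least $1/4$. By (9), the regret is at least $M\alpha\pi_ld_l/8=\alpha\pi_lK_ld_{l+1}/8\ge\Gamma$.

*Case 2: otherwise.* Then $\tau_{l+1}\le t^*$. Windows are nested, so no child of a node in $A_l$ was probed in phases $1,\dots,l$. Such a child is hidden unless its parent is marked or it is counted in (8). Hence

$$\frac{|A_{l+1}|}{d_{l+1}}\ge\frac{|A_l|}{d_l}-2\pi_l-4\alpha\ge\frac{|A_l|}{d_l}-6\alpha.$$

No round has negative regret, so we are done if Case 1 ever occurs. Otherwise $|A_n|\ge(1-6n\alpha)d_n\ge d_n/2$, and at least $d_n/4$ leaves are both hidden and frequent.

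**The leaves.** Call a hidden frequent leaf *bold* if at least half of its rounds probe it, and *timid* otherwise. These sets are determined by $\mathcal F_n$, since $\mathcal F_n$ determines all $T$ prices. One of them has at least $d_n/8$ members.

Condition on any outcome of $\mathcal F_n$ with at least $d_n/8$ bold leaves. By the claim and (6), at least $\pi_nd_n/16$ of them are marked, except with probability $e^{-\pi_nd_n/64}\le e^{-k}$. This is the last failure event. Each marked bold leaf causes at least $T/(4d_n)$ rejections, so the regret is at least $\pi_nT/256$.

If instead there are at least $d_n/8$ timid leaves, at most $2\pi_nd_n\le d_n/16$ of them are marked. An unmarked hidden leaf $u$ has value $c_u$, so every price outside $I_u$ loses at least $s_n$. There are at least $(d_n/16)\cdot T/(4d_n)=T/64$ such rounds, so the regret is at least $s_nT/64$.

In total there are $3n+3$ failure events, each of probability at most $e^{-k}$. $\square$

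### A.5 Proof of Lemma 5

If $r_i\ne0$, then $p_i$ lies between $\mathbf w_i\cdot\mathbf x_i$ and $v(\mathbf x_i)$. So $r_i(\mathbf w^*-\mathbf w_i)\cdot\mathbf x_i\ge r_i^2$ in every round, and

$$\|\mathbf w_{i+1}-\mathbf w^*\|^2\le\|\mathbf w_i-\mathbf w^*\|^2-r_i^2.$$

Summing gives $\sum_ir_i^2\le1$. It also follows that $\|\mathbf w_i\|\le2$, so $f$ is bounded.

We have $E[r_i^2\mid\mathbf w_i]=E_{\mathbf x}\Phi(\mathbf w_i\cdot\mathbf x,\mathbf x)$. The function $\Phi(y,\mathbf x)$ is convex in $y$, because it integrates $(p-y)_+^2$ over $p\le v(\mathbf x)$ and $(y-p)_+^2$ over $p>v(\mathbf x)$. Jensen's inequality completes the proof. $\square$

### A.6 Proof of Lemma 6

We prove the first inequality directly. For the second, we prove by induction that $E|g_l-v|\le C_l\Delta_l$, where $C_l=4(1+1/n)^l-3<8$. Both statements are clear for $l=0$.

Fix $l\ge1$ and suppress the argument $\mathbf x$. Write

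$$g=g_{l-1},\qquad\Delta=\Delta_{l-1},\qquad\nu=\frac{\Delta_l}{n\Delta}\le1,\qquad H=\Delta+|\hat f-g|,$$

so that $g_l=\hat f-\nu H$. Call a price $p$ *available* if $l\le j$, or if $l>j$ and $p\le g$. At available prices,

$$\mu(p\mid\mathbf x)\ge\frac{\Delta}{2(\Delta+|p-g|)^2}.\tag{10}$$

Let $\Phi=\Phi(f(\mathbf x),\mathbf x)$. Apply Lemma 5 conditionally on the earlier phases, and then use (2):

$$E\Phi\le\frac{q_{l-1}}{600n^3U}=\frac{q_l\Delta_l^3}{600n^3\Delta}.\tag{11}$$

**Overpricing.** Suppose $g_l\ge v$. Every $p\in(g_l,\hat f)$ is available and lies between $v$ and $f$. It also satisfies $f-p\ge\hat f-p$ and $\Delta+|p-g|\le2H$. By (10),

$$\Phi\ge\frac{\Delta}{8H^2}\cdot\frac{(\nu H)^3}3\ge\frac{\nu^3\Delta^2}{24}=\frac{\Delta_l^3}{24n^3\Delta}.$$

Markov's inequality and (11) give $\Pr(g_l\ge v)\le q_l$.

**Mean error.** Put $\hat v=v$ if $l\le j$, and $\hat v=\min\{v,g\}$ if $l>j$. Let

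$$h=|\hat f-\hat v|,\qquad W=\Delta+|g-v|+h,\qquad y=\frac{Eh}{\Delta_l}.$$

Every $p$ strictly between $\hat f$ and $\hat v$ is available and lies between $f$ and $v$. It satisfies $|f-p|\ge|\hat f-p|$ and $\Delta+|p-g|\le W$. So (10) gives $\Phi\ge\Delta h^3/(6W^2)$.

By induction, $EW\le(1+C_{l-1}+y)\Delta\le(9+y)\Delta$. Hölder's inequality and (11) give

$$(Eh)^3\le E\Big[\frac{h^3}{W^2}\Big](EW)^2\le\frac{\Delta_l^3(9+y)^2}{100n^3}.$$

That is, $y^3/(9+y)^2\le1/(100n^3)$. The left side is strictly increasing in $y$ and is at least $1/(100n^3)$ at $y=1/n$. Hence $y\le1/n$.

Since $H\le W$, we have $|g_l-v|\le|\hat v-v|+h+\nu W$. The first term vanishes if $l\le j$. If $l>j$, it is at most $|g-v|$, and $\Delta=\Delta_l$. In both cases,

$$\frac{E|g_l-v|}{\Delta_l}\le C_{l-1}+\frac1n+\frac{2+C_{l-1}}n=C_l.\qquad\square$$

### A.7 Proof of Theorem 4

**Lower bound.** Take $n=1$ and $k=3$, with $\alpha$, $B$, $\sigma$ and $\langle\cdot\rangle$ as in the proof of Lemma 4. Let

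$$m=\Big\lfloor\frac{\min\{1/\lambda,\,T^{3/5}\}}{64B}\Big\rfloor,\qquad\epsilon=\sqrt{m/T},$$

and choose $\lambda_0$ and $T_0$ so that $m\ge1$. Use the parameters

$$(d_0,s_0,\pi_0)=(B,\sigma,\alpha),\qquad(d_1,s_1,\pi_1)=\Big(Bm,\ \frac\sigma{\langle1/\epsilon\rangle},\ \alpha\max\{\epsilon,1/m\}\Big).$$

Lemma 3 applies, and its event has probability at least $1-6e^{-3}>1/2$. Since $m/\epsilon=\epsilon T=\sqrt{mT}$, we have $\Gamma=\Omega(\sqrt{mT})$. Also $m\epsilon^3\le1$, so on this event each level contributes at most $2B\sigma^2$ to $\sum_ub_u^2$. Thus $\|\mathbf w^*\|\le1$.

Each leaf has its own coordinate in (4), so the Gram matrix of the $d_1$ contexts is at least $I/8$. On their span, therefore, $E[\mathbf x\mathbf x^\top]\succeq I/(8d_1)\succeq\lambda I$. Project $\mathbf w^*$ onto this span, and average over labelings as in Theorem 1.

**Upper bound.** Theorem 3 gives $O(T^{4/5})$. For the other term, let $\epsilon=\log T/\sqrt{\lambda T}$. If $\epsilon\ge1$ the bound is trivial, so assume $\epsilon<1$. Then $d\le1/\lambda\le T$.

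The first phase has $J=\lceil\log_2(1/\epsilon)\rceil=O(\log T)$ blocks of $N=\lceil96\sqrt{T/\lambda}\rceil$ rounds. We may assume $JN<T$, since otherwise the bound is trivial. All nominal prices in this phase are independent and uniform on $[-1,2]$.

The seller then processes the blocks in order, starting from $f_0=0$. For block $i=0,\dots,J-1$, let $r=2^{-i}>\epsilon$. Keep the rounds with $|p_t-f_i(\mathbf x_t)|\le r$, and compute

$$y_t=f_i(\mathbf x_t)+r(2a_t-1),\qquad V=\sum_{t\text{ kept}}\mathbf x_t\mathbf x_t^\top,\qquad\hat{\mathbf w}=V^{-1}\sum_{t\text{ kept}}y_t\mathbf x_t.$$

Take $\hat{\mathbf w}=\mathbf 0$ if $V$ is singular. Let $f_{i+1}(\mathbf x)$ be $\hat{\mathbf w}\cdot\mathbf x$ clipped to $[0,1]$. The second phase uses the nominal price $f_J(\mathbf x_t)-2\epsilon$.

Let $G_i$ be the event that $|f_i(\mathbf x_t)-v_t|\le2^{-i}$ for all $t\le T$. The event $G_0$ always holds.

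Each round of block $i$ is kept with probability $2r/3$, independently of the contexts and the earlier blocks. So $EV\succeq(64\log T)I$. By (7), $\lambda_{\min}(V)\ge32\log T$ except with probability $T^{-7}$.

Condition on all contexts, the earlier blocks and the set of kept rounds, and suppose that $G_i$ and this eigenvalue bound hold. The kept $y_t$ are then independent, with means $v_t$ and ranges of length $2r$. For every $s\le T$,

$$\hat{\mathbf w}\cdot\mathbf x_s-v_s=\sum_{t\text{ kept}}(\mathbf x_s^\top V^{-1}\mathbf x_t)(y_t-v_t).$$

The squared coefficients sum to $\mathbf x_s^\top V^{-1}\mathbf x_s\le1/(32\log T)$. By (5), the error exceeds $r/2$ in absolute value with probability at most $2T^{-4}$. Clipping does not increase it. Therefore $G_J$ fails with probability at most $3JT^{-3}$.

On $G_J$, every nominal price in the second phase lies in $[v_t-3\epsilon,v_t-\epsilon]$. The regret is at most $JN+3\epsilon T+O(1)=O(\sqrt{T/\lambda}\,\log T)$.

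For a surplus-maximizing buyer, append $\lceil T_\gamma\log(T_\gamma T^3)\rceil$ ignored rounds to the first phase. The coupling in the proof of Theorem 3 then applies unchanged. $\square$
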